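\documentclass[letterpaper,10pt]{article}

\usepackage[margin=1.5in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\St}{\mathrm{Stable}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A short proof of the limit laws for the upper order statistics of the L\'evy-frailty Marshall-Olkin distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the L\'evy-frailty Marshall-Olkin (LFMO) model, each of $n$ components fails when a common subordinator $S$ reaches that component's exponential trigger.
Barrera and Lagos gave limit laws for the last failure times when $S_1$ has either a finite positive variance or a tail $\PP(S_1>x)\sim Ax^{-\alpha}$ with $0<\alpha<2$.
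We give a short proof of their theorem, with two necessary corrections.
The $m$-th failure has occurred by time $u$ exactly when $S_u$ has reached the $m$-th smallest trigger, and this trigger has variance less than $2$.
The limit laws then follow from Slutsky's theorem and the classical limit theorem for $S_u$.
The corrections concern the case of infinite mean.
For $\alpha<1$ the printed scaling $(\log n)^{1/\alpha}$ must read $(\log n)^{\alpha}$.
For $\alpha=1$ the printed limit is false, and we prove the $1$-stable limit that holds under the same hypotheses.
\end{abstract}

\section{Introduction}

In this paper we revisit the last failure times of a large system whose components have \emph{L\'evy-frailty Marshall-Olkin} (LFMO) lifetimes.
In this model, due to Mai and Scherer~\cite{MS}, a L\'evy subordinator represents the wear accumulated by the system, and each component tolerates an exponentially distributed amount of wear, called its \emph{trigger}.
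One jump of the subordinator may pass several triggers, which produces the simultaneous failures characteristic of the Marshall-Olkin distribution~\cite{MO}.

Barrera and Lagos~\cite[Theorem~1]{BL} studied the upper order statistics of these lifetimes as the number $n$ of components grows, for subordinators in the normal domain of attraction of a stable law.
The model has two sources of randomness, but only the subordinator is visible in their limits.
The reason is that an ordered trigger fluctuates by a bounded amount, while the fluctuations of the subordinator at the relevant times grow with $n$.
We show that this observation is enough for a complete proof.

\paragraph{Main contributions}
This work makes two contributions.

First, we prove the theorem of~\cite{BL}, corrected where it must be, from one identity between events and one mean-and-variance computation.
Each case then takes a single application of Slutsky's theorem.
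When the subordinator has finite mean, the proof also covers more order statistics than the original statement.

Second, we settle the case of infinite mean, which cannot be proved as printed in~\cite{BL}.\footnote{All our comparisons refer to the arXiv text of~\cite{BL}. We have not examined its journal version, or the proofs in~\cite{BLwsc}.}
For index of stability $\alpha<1$ the problem is only a misprinted exponent.
For $\alpha=1$ the normalization and the limit both change, and the same argument gives the correct ones.

\paragraph{Literature review}
The proof in~\cite{BL} conditions on the subordinator, so that the number of surviving components becomes binomial.
It establishes a normal approximation for binomial laws with vanishing success probability, deduces a zero-one dichotomy for their distribution functions, and concludes with a continuous mapping theorem for varying maps.
None of these steps is needed here.
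Approximations for the last and for earlier failure times are pursued further in~\cite{BLwsc}.

The idea of replacing the largest trigger by $\log n$ is not ours.
It appears as a heuristic in~\cite[Section~2.2]{BL}, and it was used rigorously in two earlier papers, which are the closest to our argument.
Gnedin, Iksanov, Negadajlov and R\"osler~\cite[Theorem~2.1]{GINR} found all the limit laws, including those for $\alpha=1$, of the time at which a random walk with positive nonlattice steps passes the maximum of $n$ exponential variables.
Gnedin, Iksanov and Marynych~\cite[Proposition~3.2]{GIM} treated pure-jump subordinators, and their variable $\tau_n^*$ is the last failure time of an LFMO vector.
These results concern the maximum, and allow more general tails than we do.
They proceed by comparing the passage time over the random level with the passage time over $\log n$, and then invoking the limit theorems of renewal theory; for a subordinator, a further comparison with a random walk is needed.

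Our simplification of that route is to invert first, and to discard the fluctuation of the trigger afterwards.
The subordinator is then only observed at deterministic times.
No passage times have to be compared, no renewal theorem is quoted, and all the upper order statistics are handled together.
The inversion itself is the classical device behind the central limit theorem for renewal counts~\cite[Section~XI.5]{Feller}.
We control the triggers with R\'enyi's representation~\cite{Renyi}, which~\cite{BL} uses for an exact formula at fixed $n$.

\paragraph{Notation}
The symbol $\Rightarrow$ stands for convergence in distribution, and $a_n\sim b_n$ means that $a_n/b_n\to1$.
The increasing rearrangement of $x_1,\dots,x_n$ is $x_{1:n}\le\dots\le x_{n:n}$.
Following~\cite[Section~4.5.1]{Whitt}, the logarithm of the characteristic function of the law $\St_\alpha(\sigma,\beta,0)$ is
\[
\begin{cases}
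-\sigma^\alpha|\theta|^\alpha\left(1-i\beta\sgn(\theta)\tan(\pi\alpha/2)\right) & \text{if }\alpha\ne1,\\
-\sigma|\theta|\left(1+i\beta(2/\pi)\sgn(\theta)\log|\theta|\right) & \text{if }\alpha=1.
\end{cases}
\]
For $\sigma>0$ these laws have no atoms, and for $\alpha<1$ and $\beta=1$ they are concentrated on $(0,+\infty)$.

\paragraph{Organization of this paper}
Section~\ref{sec:prelim} defines the model and proves the two facts about its order statistics that we need.
Section~\ref{sec:main} states the theorem and compares it with the statement in~\cite{BL}.
Section~\ref{sec:proof} contains the proof.
A computation needed only for $\alpha=1$ is in the appendix.

\section{Preliminaries}\label{sec:prelim}

In this section we recall the model and express its order statistics through those of the triggers.

\subsection{The L\'evy-frailty Marshall-Olkin distribution}

\begin{definition}\label{def:LFMO}
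Let $S=(S_u)_{u\ge0}$ be a L\'evy subordinator with right-continuous paths and $S_0=0$.
Let the triggers $\varepsilon_1,\dots,\varepsilon_n$ be iid exponential variables of mean one, independent of $S$.
The LFMO distribution in $\R^n$ driven by $S$ is the law of the vector $T$ with components
\[
T_i:=\inf\{u\ge0 : S_u\ge\varepsilon_i\},\qquad i=1,\dots,n.
\]
\end{definition}

We write $\mu:=\EE S_1$ and $\Psi(x):=-\log\EE e^{-xS_1}$, so that $\EE e^{-xS_u}=e^{-u\Psi(x)}$ for $x,u\ge0$.

\subsection{Order statistics of the lifetimes and of the triggers}

\begin{proposition}\label{prop}
Let $1\le m\le n$ and $k:=n-m+1$. Then
\begin{equation}\label{eq:switch}
\{T_{m:n}\le u\}=\{S_u\ge\varepsilon_{m:n}\}\qquad\text{for all }u\ge0,
\end{equation}
and
\begin{equation}\label{eq:trigger}
\EE\left|\varepsilon_{m:n}-\log(n/k)\right|\le2.
\end{equation}
\end{proposition}

\begin{proof}
Since $S$ is nondecreasing and right-continuous, $T_i\le u$ if and only if $\varepsilon_i\le S_u$.
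Both events in~\eqref{eq:switch} say that this happens for at least $m$ indices $i$.

By lack of memory, the spacings $\varepsilon_{1:n},\ \varepsilon_{2:n}-\varepsilon_{1:n},\dots$ are independent exponential variables with rates $n,n-1,\dots$; this is R\'enyi's representation~\cite{Renyi}.
Hence $\varepsilon_{m:n}$ has mean $\sum_{i=k}^n1/i$, which is within $1$ of $\log(n/k)$, and variance $\sum_{i=k}^n1/i^2<2$.
Thus $\EE(\varepsilon_{m:n}-\log(n/k))^2<3$, which gives~\eqref{eq:trigger}.
\end{proof}

\section{Main result}\label{sec:main}

We work under the two hypotheses of~\cite{BL}.
\begin{description}
\item[Hypothesis (A$_\alpha$)] $\PP(S_1>x)\sim Ax^{-\alpha}$ as $x\to+\infty$, where $A>0$ and $0<\alpha<2$.
\item[Hypothesis (B)] $0<\Var(S_1)<+\infty$. In this case we put $\alpha:=2$.
\end{description}
Under (A$_\alpha$) the variance of $S_1$ is infinite, and $\mu$ is finite exactly when $\alpha>1$, so these need not be assumed separately.
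We set
\[
C_\alpha:=\frac{1-\alpha}{\Gamma(2-\alpha)\cos(\pi\alpha/2)}\quad\text{for }\alpha\in(0,1)\cup(1,2),
\qquad C_1:=\frac2\pi .
\]

\begin{theorem}\label{thm}
For each $n$, let $T$ be as in Definition~\ref{def:LFMO}, with the same subordinator $S$.
Let $1\le m_n\le n$ be integers and put $k_n:=n-m_n+1$.
The following hold as $n\to+\infty$.
\begin{enumerate}
\item Assume \textup{(A$_\alpha$)} with $1<\alpha<2$, or \textup{(B)}.
If $\log k_n=o\left((\log n)^{1/\alpha}\right)$, then
\begin{equation}\label{eq:lim1}
\frac{T_{m_n:n}-(\log n)/\mu}{(\log n)^{1/\alpha}/\mu}\Longrightarrow\Sigma .
\end{equation}
Under \textup{(A$_\alpha$)} the law of $\Sigma$ is $\St_\alpha(\sigma,-1,0)$ with $\sigma=\left(A/(C_\alpha\mu)\right)^{1/\alpha}$.
Under \textup{(B)} it is $\mathrm{Normal}(0,\Var(S_1)/\mu)$.

\item Assume \textup{(A$_\alpha$)} with $0<\alpha<1$.
If $\log k_n=o(\log n)$, then
\begin{equation}\label{eq:lim2}
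\frac{T_{m_n:n}}{(\log n)^{\alpha}}\Longrightarrow\frac1{\Sigma^\alpha},
\end{equation}
where $\Sigma$ has law $\St_\alpha(\sigma,1,0)$ with $\sigma=(A/C_\alpha)^{1/\alpha}$.

\item Assume \textup{(A$_1$)} and $\log k_n=o(\log n)$.
For large $n$ the equation $c^2\Psi(1/c)=\log(n/k_n)$ has a unique solution $c_n>0$.
It satisfies $c_n\sim\log n/(A\log\log n)$, and
\begin{equation}\label{eq:lim3}
\frac{T_{m_n:n}-c_n}{\log n/(A\log\log n)^2}\Longrightarrow\Sigma,
\end{equation}
where $\Sigma$ has law $\St_1(A/C_1,-1,0)$.
In particular, $T_{m_n:n}/c_n\to1$ in probability.
\end{enumerate}
\end{theorem}

We prove the theorem in Section~\ref{sec:proof}.
By~\eqref{eq:switch}, the distribution function of $T_{m_n:n}$ is determined by the sign of $S_u-\varepsilon_{m_n:n}$, and by~\eqref{eq:trigger} the second term is a constant on the scale at which the first fluctuates.

\paragraph{Remarks on Theorem~\ref{thm}}
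\begin{enumerate}
\item Part~1 contains part~1 of~\cite[Theorem~1]{BL}.
The condition there is $n-m_n=o\left((\log n)^{1/\alpha}\right)$, which implies ours because $\log k_n\le n-m_n$.
The weaker condition is already implicit in the computations of~\cite{BL}.

\item The condition $\log k_n=o(\log n)$ is equivalent to $n-m_n=o(n^\rho)$ for all $\rho\in(0,1)$.
So parts~2 and~3 together have exactly the hypotheses of part~2 of~\cite[Theorem~1]{BL}.

\item The conclusion printed there is $T_{m_n:n}/(\log n)^{1/\alpha}\Rightarrow1/\Sigma^\alpha$ for $0<\alpha\le1$, with $\Sigma$ stable.
This is false, because parts~2 and~3 show that the ratio tends to zero in probability.
For $\alpha<1$ the intended statement is evidently~\eqref{eq:lim2}, since the proof in~\cite{BL} evaluates $S$ at the times $t(\log n)^\alpha$.
For $\alpha=1$ that proof requires $S_u/u$ to converge in distribution, whereas $S_u/u\to+\infty$ by the law of large numbers.
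\end{enumerate}

\paragraph{Extensions.}
The proofs of parts~1 and~2 use only that $S$ is nondecreasing and right-continuous and satisfies the limit~\eqref{eq:clt} below.
They therefore apply to any process with these properties, even one that depends on the triggers.

\section{Proof of the main result}\label{sec:proof}

We collect the ingredients in Section~\ref{subsec:elements} and combine them in Section~\ref{subsec:proof}.

\subsection{Elements of the proof}\label{subsec:elements}

Write $L:=\log n$ and $E_n:=\varepsilon_{m_n:n}$.
By~\eqref{eq:trigger},
\begin{equation}\label{eq:En}
\EE|E_n-L|\le2+\log k_n .
\end{equation}
By~\eqref{eq:switch}, for deterministic $u_n\ge0$ and $a_n>0$, and a random variable $W$ without atoms,
\begin{equation}\label{eq:transfer}
\text{if}\quad\frac{S_{u_n}-E_n}{a_n}\Longrightarrow W,
\quad\text{then}\quad
\PP(T_{m_n:n}\le u_n)\to\PP(W\ge0).
\end{equation}

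The remaining ingredient, also used in~\cite{BL}, is the classical central limit theorem for iid sums, in its normal and stable forms~\cite[Theorem~4.5.2]{Whitt}.
Applied to the unit increments of $S$, it states that under (B), or under (A$_\alpha$) with $\alpha\ne1$, as $u\to+\infty$ through the integers,
\begin{equation}\label{eq:clt}
\frac{S_u-\mu u}{u^{1/\alpha}}\Longrightarrow Z\quad\text{if }\alpha>1,
\qquad\qquad
\frac{S_u}{u^{1/\alpha}}\Longrightarrow Z\quad\text{if }\alpha<1.
\end{equation}
Here $Z$ is $\mathrm{Normal}(0,\Var(S_1))$ under (B), and $\St_\alpha\left((A/C_\alpha)^{1/\alpha},1,0\right)$ under (A$_\alpha$).
The same limits hold for real $u$, because $S_u-S_{\lfloor u\rfloor}$ is nonnegative and stochastically at most $S_1$.

For $\alpha=1$ the role of the mean is played by $h(c):=c\Psi(1/c)$.
Part~3 uses the following form of the classical limit, which we verify in the appendix.

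\begin{lemma}\label{lem}
Assume \textup{(A$_1$)}. Then $h(c)\sim A\log c$ as $c\to+\infty$.
If $c_n\to+\infty$ and $u_n\sim c_n$, then $(S_{u_n}-h(c_n)u_n)/c_n\Rightarrow Z$, where $Z$ has law $\St_1(A/C_1,1,0)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm}}\label{subsec:proof}

\begin{proof}[Proof of part 1]
Fix $t\in\R$ and put $u_n:=(L+tL^{1/\alpha})/\mu$.
Since $\alpha>1$, we have $u_n\sim L/\mu\to+\infty$.
By~\eqref{eq:En}, $(E_n-L)/L^{1/\alpha}\to0$ in probability.
Hence~\eqref{eq:clt} and Slutsky's theorem give
\[
\frac{S_{u_n}-E_n}{L^{1/\alpha}}
=\frac{S_{u_n}-\mu u_n}{L^{1/\alpha}}+t-\frac{E_n-L}{L^{1/\alpha}}
\Longrightarrow\mu^{-1/\alpha}Z+t .
\]
By~\eqref{eq:transfer}, $\PP(T_{m_n:n}\le u_n)\to\PP(-\mu^{-1/\alpha}Z\le t)$.
This is~\eqref{eq:lim1} with $\Sigma:=-\mu^{-1/\alpha}Z$, which has the stated law.
\end{proof}

\begin{proof}[Proof of part 2]
Fix $t>0$ and put $u_n:=tL^\alpha$.
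By~\eqref{eq:En}, $E_n/L\to1$ in probability.
Hence~\eqref{eq:clt} and Slutsky's theorem give
\[
\frac{S_{u_n}-E_n}{L}
=t^{1/\alpha}\,\frac{S_{u_n}}{u_n^{1/\alpha}}-\frac{E_n}{L}
\Longrightarrow t^{1/\alpha}Z-1 .
\]
Since $Z>0$, \eqref{eq:transfer} yields $\PP(T_{m_n:n}\le tL^\alpha)\to\PP(Z^{-\alpha}\le t)$.
This is~\eqref{eq:lim2} with $\Sigma:=Z$.
\end{proof}

\begin{proof}[Proof of part 3]
We first identify the constants.
The function $\Psi$ is concave, vanishes at $0$ and is positive on $(0,+\infty)$, so $h$ is positive, continuous and nondecreasing.
Thus $c^2\Psi(1/c)=c\,h(c)$ increases strictly and continuously from $0$ to $+\infty$.
As $\ell_n:=\log(n/k_n)\sim L$, the solution $c_n$ exists for large $n$, is unique, and tends to infinity.
Put $\mu_n:=h(c_n)$, so that $c_n\mu_n=\ell_n$.
By Lemma~\ref{lem}, $Ac_n\log c_n\sim L$, whence $\log c_n\sim\log L$ and
\begin{equation}\label{eq:constants}
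\mu_n\sim A\log L,\qquad c_n\sim\frac{L}{A\log L},\qquad\frac{c_n}{\mu_n}\sim\frac{L}{(A\log L)^2}.
\end{equation}

Now fix $t\in\R$ and put $u_n:=c_n+tc_n/\mu_n\sim c_n$.
Lemma~\ref{lem}, the bound~\eqref{eq:trigger} and Slutsky's theorem give
\[
\frac{S_{u_n}-E_n}{c_n}
=\frac{S_{u_n}-\mu_nu_n}{c_n}+t-\frac{E_n-\ell_n}{c_n}
\Longrightarrow Z+t .
\]
By~\eqref{eq:transfer}, $(T_{m_n:n}-c_n)/(c_n/\mu_n)\Rightarrow-Z$.
In view of~\eqref{eq:constants}, this is~\eqref{eq:lim3} with $\Sigma:=-Z$.
The last assertion follows because $\mu_n\to+\infty$.
\end{proof}

\appendix
\section{The subordinator at the critical index}

\begin{proof}[Proof of Lemma~\ref{lem}]
Let $\bar F(x):=\PP(S_1>x)$.
By (A$_1$) there is a constant $K$ with $\bar F(x)\le K/x$ for all $x>0$.
Put
\[
g(c):=c\left(1-\EE e^{-S_1/c}\right)=\int_0^\infty e^{-x/c}\bar F(x)\,dx .
\]
Then
\[
\left|g(c)-\int_0^c\bar F(x)\,dx\right|
\le\int_0^c\frac xc\cdot\frac Kx\,dx+\int_c^\infty e^{-x/c}\,\frac Kc\,dx\le2K,
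\]
so $g(c)\sim A\log c$.
Therefore
\[
h(c)=-c\log\left(1-g(c)/c\right)=g(c)+O\left(g(c)^2/c\right)=g(c)+o(1),
\]
which proves the first claim.

Fix $\lambda>0$.
As $c\to+\infty$ we have $c\bar F(cy)\to A/y$, and $c\bar F(cy)\le K/y$.
Dominated convergence and Frullani's integral give
\[
g(c)-g(c/\lambda)=\int_0^\infty\left(e^{-y}-e^{-\lambda y}\right)c\bar F(cy)\,dy\to A\log\lambda .
\]
Hence $W_n:=(S_{u_n}-h(c_n)u_n)/c_n$ satisfies
\[
\log\EE e^{-\lambda W_n}=\lambda\,\frac{u_n}{c_n}\left(h(c_n)-h(c_n/\lambda)\right)\to A\lambda\log\lambda .
\]
A $\St_1(\sigma,1,0)$ variable $Z$ has $\log\EE e^{-\lambda Z}=(2\sigma/\pi)\lambda\log\lambda$ for $\lambda>0$~\cite[Proposition~1.2.12]{ST}.
This equals the limit above when $\sigma=A/C_1$.
Finally, if the Laplace transforms of real random variables converge, on a nonempty open interval, to the finite Laplace transform of a random variable, then convergence in distribution holds~\cite{MRS}.
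Thus $W_n\Rightarrow Z$.
\end{proof}

\end{document}
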